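# Lower bounds for ranking with Lasso penalty: the exponent 5/6

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lasso for pairwise ranking with the hinge loss and linear rules in the sparse Gaussian linear model. We find the smallest remainder that an oracle inequality for this estimator can have uniformly in the noise level. It equals $|\theta_0|_1^{1/3}n^{-5/6}$, up to constants if the number of predictors is proportional to the sample size $n$ and up to logarithmic factors in general. The lower bound holds for all values of the smoothing parameter simultaneously. With the support known the remainder is at most of order $1/n$, so the Lasso pays a polynomial price for selecting variables. We also show that an inequality with leading constant one cannot have a remainder better than $n^{-1/2}$, up to a logarithm.

## 1 Introduction

An oracle inequality compares an estimator with a rule chosen with knowledge of the model. For the Lasso (Tibshirani, 1996) one expects the lack of this knowledge to cost only a logarithmic factor. We show that in the ranking problem it can cost a power of the sample size, and we compute the best attainable rate.

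Let $(X,Y)$ and $(X',Y')$ be independent copies of a random vector in $\mathbb R^m\times\mathbb R$. A ranking rule $f$ predicts $Y>Y'$ when $f(X,X')>0$. Its hinge risk is
$$Q(f)=\mathbf E\,\big(1-\operatorname{sign}(Y-Y')f(X,X')\big)_+ ,$$
and $f^0$ denotes a minimizer of $Q$ over all measurable rules. We work with the linear rules $f_\theta(x,x')=\theta^T(x-x')$ and write
$$Q(\theta)=Q(f_\theta),\qquad \mathcal E(\theta)=Q(\theta)-Q(f^0),\qquad \mathcal E^*=\inf_{\theta\in\mathbb R^m}\mathcal E(\theta).$$
Given $n$ independent observations, a Lasso estimator $\hat\theta$ with smoothing parameter $\lambda>0$ is any minimizer of
$$Q_n(\theta)+\lambda|\theta|_1,\qquad Q_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}\big(1-\operatorname{sign}(Y_i-Y_j)\,\theta^T(X_i-X_j)\big)_+ .\tag{1}$$

Fast rates in ranking go back to Clémençon et al. (2008). Rejchel (2015) bounded the excess risk of the ranking Lasso by a multiple of the excess risk of an oracle plus a remainder determined by a margin condition. His main example is the hinge loss in the Gaussian linear model. There the margin condition in the $\mathbb L^2$-pseudonorm corresponds to a remainder of order $n^{-2/3}$, and the condition in a conditional pseudonorm to an order arbitrarily close to $n^{-1}$. He also suggests that $\log m$ is the cost of not knowing the support. These margin calculations concern rules bounded by one, so they leave open what happens for linear rules.

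We answer this question with matching upper and lower bounds (Theorem 1). The optimal exponent is $5/6$. We also prove that fast rates are lost if the excess risk of the oracle must enter with constant one (Theorem 2).

The closest results that we know of concern classification. Chinot et al. (2021) bounded the error of the maximum $l_1$-margin classifier for noiseless Gaussian data by $n^{-1/3}$, up to logarithms and the dependence on $\theta_0$. Stojanovic et al. (2022) showed that this order is exact for sparse $\theta_0$. From Chinot et al. we take the idea of perturbing $\theta_0$ by means of the $l_1$-quotient property. Like Kuchelmeister and van de Geer (2023), who treat logistic regression with small noise, we analyse the length and the direction of the estimator separately. For least squares, lower bounds covering all smoothing parameters appear in Zhang et al. (2017) and Bellec (2018). All these papers deal with sums of independent losses. The exponent $5/6$ is specific to the $U$-statistic in (1) and comes from the spacings between consecutive observations.

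Section 2 contains the theorems, Section 3 comments on them and Section 4 lists open questions. The proofs occupy Appendices A and B.

## 2 Assumptions and main results

**Assumption 1.** We have $Y=\theta_0^TX+\varepsilon$, where $X\sim N(0,I_m)$ and $\varepsilon\sim N(0,\sigma^2)$ are independent, $|\theta_0|_2=1$ and $0\le\sigma\le1$.

**Assumption 2.** The support $S$ of $\theta_0$ has $s$ elements, $m\ge3n$ and $s\log m\le n^{1/6}$.

The rate is described by
$$a=|\theta_0|_1\in[1,\sqrt s],\qquad L=\log(m/n),\qquad \Gamma=(a^2L)^{1/6}\,n^{-5/6}.$$

**Theorem 1.** *For every $\delta\in(0,1)$ there are positive $c,C,n_0$, depending only on $\delta$, such that under Assumptions 1–2 and for $n\ge n_0$ each of the following statements holds with probability at least $1-\delta$.*

*(a) For all $\lambda>0$, every minimizer of (1) satisfies*
$$\mathcal E(\hat\theta)\ge c\,(\mathcal E^*+\Gamma/L).$$

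*(b) For $\lambda=(\sigma+\Gamma)^2/a$, every minimizer of (1) satisfies*
$$\mathcal E(\hat\theta)\le C\,(\mathcal E^*+\Gamma).$$

*(c) Let $\lambda=(\sigma+1/n)^2/a$ and minimize (1) only over vectors supported on $S$, or only over vectors with at most $s$ nonzero coordinates. Then every minimizer satisfies*
$$\mathcal E(\hat\theta)\le C\,(\mathcal E^*+1/n).$$

Lemma 1 below shows that $\mathcal E^*$ is of order $\sigma$. Consider an oracle inequality $\mathcal E(\hat\theta)\le K\mathcal E^*+r_n$ in which $K$ and $r_n$ do not depend on $\sigma$. Letting $\sigma\to0$ in (a) gives $r_n\ge c\Gamma/L$, however large $K$ is and however $\lambda$ is selected from the data. By (b), the value $r_n=C\Gamma$ is attained. The two bounds agree up to constants when $m/n$ is bounded.

Part (c) shows that the loss is due to the penalty. For fixed $s$ and polynomially growing $m$, the best tuned Lasso is worse at low noise than the estimator that knows $S$ by a factor of at least $n^{1/6-o(1)}$, even though the predictors are independent.

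The second theorem concerns the leading constant.

**Theorem 2.** *For every $\delta\in(0,1)$ there are positive $c_0,c,n_0$ with the following property. Suppose that Assumptions 1–2 hold, $n\ge n_0$ and $\sigma=c_0a\sqrt{L/n}$. Then, with probability at least $1-\delta$, for all $\lambda>0$ every minimizer of (1) satisfies*
$$\mathcal E(\hat\theta)\ge\mathcal E^*+\frac{c\,a}{\sqrt{nL}} .$$

Thus, when the Lasso is compared with the best linear rule, no fast rate holds uniformly in $\sigma$.

## 3 Discussion

### 3.1 On the exponent 5/6

The following heuristic guides the proof. At low noise only pairs that are close in the ordering contribute to $Q_n$. By convexity, their contribution is smallest when the fitted scores are evenly spaced, whereas the true scores have irregular spacings.

Making the spacings even within blocks of $b$ consecutive observations leaves a relative excess of order $1/b$ in $Q_n$. It moves a typical score by about $\sqrt b/n$. Irrelevant predictors can produce this movement while increasing the penalty by a fraction $\sqrt{b/(nL)}/a$. At the minimum the two terms of (1) have the same order, so $\lambda$ cancels from this trade-off, which gives $b=(a^2nL)^{1/3}$. On new data the irrelevant predictors act as noise, of size roughly $\sqrt b/n=\Gamma$.

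### 3.2 On the smoothing parameter and sample splitting

The method of Rejchel (2015) uses $\lambda\ge\sqrt{\log m/n}$ and bounds the $U$-process by the empirical process of $\lfloor n/2\rfloor$ disjoint pairs. Each of these choices rules out the optimal rate. To see this, let $\sigma=0$ and let $s$ be fixed. Lemma 1 gives $\mathcal E(\theta)\ge c\min(1,1/|\theta|_1)$.

First take $t=(n/\log m)^{1/4}$. By Lemma 1 and Markov's inequality, $Q_n(t\theta_0)\le C/t$ with probability at least $1-\delta$. Then $|\hat\theta|_1\le Ct$ for all $\lambda\ge t^{-2}$, so the excess risk is at least $c(\log m/n)^{1/4}$.

Next suppose that only disjoint pairs are used in (1), and take $t=n^{1/3}$. With the same probability, the vector of hinge losses of $t\theta_0$ has Euclidean norm at most $C\sqrt{n/t}=Ct$. As in Chinot et al. (2021), the quotient property yields a vector with zero empirical risk and $l_1$-norm at most $Ct$. The excess risk is then at least $cn^{-1/3}$ for every $\lambda$. Hence using all pairs improves the exponent from at most $1/3$ to $5/6$.

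### 3.3 On the assumptions

The estimator depends on the responses only through their ordering, so the theorems remain true after any strictly increasing transformation of $Y$. They do not contradict Rejchel (2015), whose base functions are bounded and whose margin constants may depend on $\sigma$. They delimit what an extension of his theorem to linear rules can assert uniformly in $\sigma$. We have not tried to optimize the power $1/6$ in Assumption 2.

## 4 Conclusions

For the hinge loss and linear rules in the Gaussian linear model, the optimal remainder for the ranking Lasso has exponent $5/6$. Three questions remain. The bounds in Theorem 1 differ by the factor $\log(m/n)$. The smoothing parameter in part (b) depends on $\sigma$ and $a$, and we have not studied its selection from the data. Finally, our lower bounds concern the hinge risk, and the optimal exponents for other losses or for the probability of incorrect ranking may be different.

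## Appendix

Below, $c$ and $C$ are positive constants that depend only on $\delta$ and may change from line to line. The sample size is large, and the symbols $O(\cdot)$ and $o(\cdot)$ are uniform in all indices and model parameters. "With high probability" means with probability at least $1-\delta/10$.

We decompose every vector as $\theta=t\theta_0+w$ with $w\perp\theta_0$, and put $r=|w|_2$. Treating the coordinates in $S$ separately gives
$$|\theta|_1\ge|t|a+|w|_1-2\sqrt s\,r.\tag{2}$$

Number the sample so that $Y_1<\dots<Y_n$. Let $\mathbb X$ be the matrix with rows $X_i^T$, and set $u^0=\mathbb X\theta_0$ and $u_i=Y_i/\sqrt{1+\sigma^2}$. For $z\in\mathbb R^n$ define
$$z_{i,k}=z_{i+k}-z_i,\qquad H(z)=\sum_{1\le i<i+k\le n}(1-z_{i,k})_+ .$$
Then $\hat\theta$ minimizes $H(\mathbb X\theta)+\mu|\theta|_1$, where $\mu=\binom n2\lambda$. Finally, let $\eta=(a^2nL)^{-1/6}$. We have
$$n^{-7/36}\le\eta\le n^{-1/6},\qquad \Gamma=\frac1{n\eta},\qquad \Gamma\sqrt{n/L}=a\eta^2.\tag{3}$$

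## A Stochastic arguments

We begin with the theoretical risk.

**Lemma 1.** *If $t\le0$, then $Q(\theta)\ge1$. If $t>0$, then*
$$c\min\Big(1,\frac{1+r^2+t^2\sigma^2}{t}\Big)\le Q(\theta)\le C\,\frac{1+r^2+t^2\sigma^2}{t}.$$
*Moreover, $\inf_\theta Q(\theta)\le C\sigma$ and $c\sigma\le\mathcal E^*\le C\sigma$.*

*Proof.* Put $t'=t/\sqrt{1+\sigma^2}$ and let $g,g'$ be independent standard normal variables. Regressing $\theta^TX$ on $Y$ gives
$$Q(\theta)=G(t',r^2+t'^2\sigma^2),\qquad G(t',y)=\mathbf E\big(1-\sqrt2\,t'|g|+\sqrt{2y}\,g'\big)_+ .\tag{4}$$
The case $t\le0$ follows from Jensen's inequality. For $b,t'>0$, the expectation $\mathbf E(b-\sqrt2t'|g|)_+$ lies between $c\min(b,b^2/t')$ and $Cb^2/t'$. We apply this with $b=1+\sqrt{2y}g'$, restricting to $g'\ge1$ for the lower bound. The choice $r=0$ and $t=1/\sigma$ (or $t\to\infty$ if $\sigma=0$) gives $\mathcal E^*\le\inf Q\le C\sigma$.

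By Jensen's inequality, $Q(\theta)\ge Q(t\theta_0)$. Given $\theta_0^T(X-X')=x\in[\sigma,2\sigma]$, the probability $p$ of $Y>Y'$ is bounded away from $1/2$ and $1$. The conditional excess risk of $t\theta_0$ is then at least $\min(2p-1,1-p)|tx-1|$. Hence $\mathcal E(\theta)\ge c\int_\sigma^{2\sigma}|tx-1|\,dx\ge c\sigma$. ∎

The next lemma collects known properties of Gaussian matrices.

**Lemma 2.** *With high probability:*

*(i) $|u^0-u|_2\le2\sigma\sqrt n$ and $|u|_2\le2\sqrt n$;*

*(ii) every $z\in\mathbb R^n$ equals $\mathbb Xx$ for some $x$ with $|x|_1\le C|z|_2/\sqrt L$;*

*(iii) $|\mathbb Xx|_2\le C\sqrt{nL}\,|x|_2$ whenever $x$ has at most $2n$ nonzero coordinates;*

*(iv) for all $\lambda>0$, every minimizer of (1) has at most $n$ nonzero coordinates.*

*Proof.* Before sorting, the coordinates of $u$ are independent standard normal variables, and those of $u^0-u$ are independent centred normal variables with variance $2-2/\sqrt{1+\sigma^2}\le\sigma^2$. This gives (i).

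Statement (ii) is the $l_1$-quotient property. It holds for an $n\times m$ standard Gaussian matrix with $m\ge2n$ with probability at least $1-e^{-cn}$ (Wojtaszczyk, 2010; Foucart and Rauhut, 2013, Theorem 11.19), and it does not depend on the order of the rows.

An $n\times2n$ standard Gaussian matrix has norm greater than $3\sqrt n+y$ with probability at most $e^{-y^2/2}$. A union bound over the $\binom m{2n}\le e^{CnL}$ submatrices gives (iii).

For (iv), optimality gives a subgradient $\zeta$ of $H$ whose inner product with the $k$-th column of $\mathbb X$ is $-\mu\operatorname{sign}\hat\theta_k$ whenever $\hat\theta_k\neq0$. These signed columns therefore lie in one affine hyperplane. Almost surely no $n+1$ signed columns do. ∎

Write $\hat z=\mathbb X\hat\theta$, and let $t,w,r$ refer to $\hat\theta$. Parts (i), (iii) and (iv) give
$$\hat z=tu+v,\qquad |v|_2\le C\sqrt n\,\big(|t|\sigma+\sqrt L\,r\big).\tag{5}$$
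This also holds for the estimators in Theorem 1(c). For the unrestricted Lasso, comparing $\hat\theta$ with $\hat\theta+x$ and using (ii) gives
$$H(\hat z)\le H(z)+C\mu\,|z-\hat z|_2/\sqrt L\qquad\text{for all }z\in\mathbb R^n.\tag{6}$$

We turn to the spacings of $u$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $I=\varphi\circ\Phi^{-1}$. This function is concave on $[0,1]$ and symmetric about $1/2$. It satisfies $I'=-\Phi^{-1}$ and $I(x)\ge c\min(x,1-x)$. We define the *bulk* and the *core* by
$$\mathcal B=\{i: I(i/n)\ge\eta\},\qquad\mathcal K=\{i:|\Phi^{-1}(i/n)|\le2\}.$$
Both are intervals of indices, and $|\mathcal K|\ge0.95n$. Put $J_i=I(i/n)$ for $i\in\mathcal B$ and $J_i=\eta$ for all other integers. The nominal spacing and its relative tolerance are
$$d_i=\frac1{nJ_i},\qquad \eta_i=\eta J_i^{-3/4}\in[\eta,\eta^{1/4}].$$
The function $\max(I,\eta/2)$ is $\sqrt{\log n}$-Lipschitz. Together with the lower bound on $I$, this gives
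$$|J_i-J_j|\le\frac{|i-j|\sqrt{\log n}}n,\qquad\sum_{i=1}^nJ_i^{-1/2}\le Cn,\qquad\#\{1\le i\le n:J_i\le2\eta\}\le Cn\eta.\tag{7}$$

We use the representation $\Phi(u_i)=(\xi_0+\dots+\xi_{i-1})/(\xi_0+\dots+\xi_n)$ with independent standard exponential variables $\xi_i$. For a constant $\beta\in(0,1)$, to be chosen later, set
$$h=\lceil\beta^2/\eta^2\rceil,\qquad Z_i=h^{-1/2}\sum_{l=i}^{i+h-1}(\xi_l-1).$$

**Lemma 3.** *For fixed $\beta$, with probability tending to one:*

*(i) $u_{i+1}-u_i\ge(1-o(\eta))d_i\xi_i$ for all $i<n$, $u_{i+1}-u_i=(1+o(\eta))d_i\xi_i$ for $i\in\mathcal B$, and $|u_i|\le5/2$ for $i\in\mathcal K$;*

*(ii) $|Z_{i+l}-Z_i|\le1/8$ for $i\in\mathcal K$ and $0\le l\le1/\eta$;*

*(iii) in every segment of $\mathcal K$ of length at least $\sqrt n$, at least a quarter of the indices satisfy $|Z_i|\ge1$.*

*Proof.* With probability tending to one, both $\max_i|\Phi(u_i)-i/n|$ and $|n^{-1}\sum_l\xi_l-1|$ are $O(\sqrt{\log n/n})$. By the mean value theorem, $u_{i+1}-u_i=\xi_i/(I(x_i)\sum_l\xi_l)$ for some $x_i=i/n+O(\sqrt{\log n/n})$. Statement (i) follows from the Lipschitz property of $\max(I,\eta/2)$, because $\log n/\sqrt n=o(\eta^2)$.

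The variable $\sqrt h(Z_{i+l}-Z_i)$ is a signed sum of $2l\le2/\eta$ independent centred exponential variables. By Bernstein's inequality, its modulus exceeds $\sqrt h/8$ with probability at most $2e^{-c\beta^2/\eta}$. A union bound gives (ii).

Finally, $\mathbb P(|Z_i|\ge1)\to2\Phi(-1)>0.31$. Within a segment, each residue class modulo $h$ indexes at least $n^{1/10}$ independent variables $Z_i$. Hoeffding's inequality and a union bound over classes and segments give (iii). ∎

Lemma 3 says that the spacings of $u$ are irregular. The next lemma shows that a small movement makes them regular. Its proof uses the waiting time recursion of Lindley (1952) and the martingale bound of Kingman (1964).

**Lemma 4.** *With high probability there is $\bar u\in\mathbb R^n$ such that $|\bar u-u|_2\le C\sqrt n\,\Gamma$ and*
$$\bar u_{i+1}-\bar u_i\ge(1-\eta_i)d_i\ \text{ for all }i<n,\qquad \bar u_{i+1}-\bar u_i\le(1+\eta_i)d_i\ \text{ for }i\in\mathcal B.\tag{8}$$

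*Proof.* Let $i_0=\lceil n/2\rceil$ and $\bar u_{i_0}=u_{i_0}$. For $i\ge i_0$, let $\bar u_{i+1}$ be the number closest to $u_{i+1}$ that is allowed by (8). Put $e_i=\bar u_i-u_i$. On the event of Lemma 3(i) we have $\pm e_{i+1}\le(\pm e_i+\zeta_i^\pm)_+$, where
$$\zeta_i^+=d_i\big(1-\eta_i-(1-\eta_i/4)\xi_i\big),\qquad\zeta_i^-=d_i\big((1+\eta_i/4)\xi_i-1-\eta_i\big).$$
Iterating, we obtain
$$\pm e_{j+1}\le M_j^\pm:=\max_{i_0\le i\le j}\Big(\sum_{l=i}^j\zeta_l^\pm\Big)_+ .$$

The mean of $\zeta_l^\pm$ is $-3\eta_ld_l/4$, and $\mathbf Ee^{x(\xi_l-1)}\le e^{x^2}$ for $|x|\le1/2$. Hence $\mathbf Ee^{q\zeta_l^\pm}\le1$ for $0\le q\le\eta_l/(6d_l)=n\eta J_l^{1/4}/6$. Since $J_l$ is nonincreasing for $l\ge i_0$, the value $q=n\eta J_j^{1/4}/6$ is allowed for all $l\in[i_0,j]$.

The maximal inequality for nonnegative supermartingales, applied backwards from $j$, gives $\mathbb P(M_j^\pm>x)\le e^{-qx}$. By (7),
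$$\sum_j\mathbf E(M_j^\pm)^2\le\frac C{(n\eta)^2}\sum_jJ_j^{-1/2}\le Cn\Gamma^2.$$
The indices below $i_0$ are treated symmetrically, and Markov's inequality completes the proof. ∎

The following lemma is used only for the upper bounds. It shows that a nearly sparse error vector misorders many close pairs. For each $k\le n^{4/5}$, fix a set $P_k$ of $\lceil n/4\rceil$ indices such that the pairs $\{i,i+k\}$, $i\in P_k$, are disjoint and lie in $\mathcal K$.

**Lemma 5.** *There is $c_1>0$ such that, with high probability,*
$$\sum_{i\in P_k}\big(w^T(X_i-X_{i+k})\big)_+\ge n/10$$
*for all $k\le n^{4/5}$ and all $w$ in $W=\{w\perp\theta_0:|w|_2=1,\ |w|_1\le c_1\sqrt{n/L}\}$.*

*Proof.* The projections of the $X_i$ onto $\theta_0^\perp$ remain independent standard Gaussian vectors after sorting. Hence the sum has mean $|P_k|/\sqrt\pi\ge0.14n$. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), its largest deviation from the mean over $W$ has expectation at most $C\sqrt n\,\mathbf E\sup_{w\in W}g^Tw$, where $g\sim N(0,I_m)$.

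For every $x>0$ and $w\in W$,
$$g^Tw\le x|w|_1+\Big(\sum_j(|g_j|-x)_+^2\Big)^{1/2},\qquad \mathbf E(|g_j|-x)_+^2\le Ce^{-x^2/2}.$$
Taking $x=A\sqrt L$ with $A\ge2$ bounds the expected deviation by $C(Ac_1+e^{-A^2/4})n$. This is at most $n/50$ if $A$ is large and $c_1$ is small. The largest deviation is a $C\sqrt n$-Lipschitz function of the Gaussian vectors, so it exceeds $n/25$ with probability at most $e^{-cn}$. A union bound over $k$ completes the proof. ∎

The last lemma of this section is used only for Theorem 2.

**Lemma 6.** *Let $\sigma=c_0a\sqrt{L/n}$ with fixed $c_0\in(0,1)$, and let $A>1$ be fixed. With high probability, for all $t\in[1/(A\sigma),A/\sigma]$ and $x\in\mathbb R^n$,*
$$H(tu^0/2)\le Cn^2\sigma,\qquad H(tu^0+x)\ge H(t'u)+cn^2\sigma-Cn^{3/2}\sigma|x|_2 .$$
*Here $t'=t/\sqrt{1+\sigma^2}$, and $c,C$ depend on $A$ and $\delta$ but not on $c_0$.*

*Proof.* The derivative $\partial G/\partial y$ of the function in (4) equals the density of $1-\sqrt2t'|g|+\sqrt{2y}g'$ at zero. Therefore
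$$\partial G(t',y)/\partial y\ge c/t'\qquad\text{for }t'\ge1\text{ and bounded }y>0.\tag{9}$$

After division by $\binom n2$, the sums $H(tu^0)$ and $H(t'u)$ are $U$-statistics with means $G(t',t'^2\sigma^2)$ and $G(t',0)$. These means are at most $C\sigma$, and by (9) the first exceeds the second by at least $c\sigma$. The kernels have second moments at most $C\sigma$, so the variances are at most $C\sigma/n=o(\sigma^2)$.

The same bounds hold on $[1/(2A\sigma),2A/\sigma]$. Both statistics are nonnegative and convex in $t$, so with high probability they are bounded by $C\sigma$ there and are $C\sigma^2$-Lipschitz on the smaller interval. Chebyshev's inequality on a finite grid now gives both claims for $x=0$.

A pair $\{i,j\}$ contributes to $H(tu^0)$ only if $|u_i^0-u_j^0|\le A\sigma+|\varepsilon_i-\varepsilon_j|$. Let $N_i$ be the number of such pairs containing $i$. Before sorting, and given the $i$-th observation, $N_i$ is binomial with success probability at most $C(\sigma+|\varepsilon_i|)$. Hence $\mathbf E\sum_iN_i^2\le Cn^3\sigma^2$. Since $H(tu^0+x)\ge H(tu^0)-\sum_iN_i|x_i|$, the Markov and Cauchy–Schwarz inequalities complete the proof. ∎

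## B Deterministic arguments

We now work on the events of Appendix A. Put
$$\eta_*=\eta\,\varphi(0)^{-3/4},\qquad T=\frac{n\varphi(0)}{1-\eta_*}.$$
The function $J\mapsto(1-\eta J^{-3/4})/J$ decreases on $[\eta,\varphi(0)]$, so by (8) all spacings of $\bar u$ are at least $1/T$. Consequently,
$$H(T\bar u)=0,\qquad H(t\bar u)\le n^2/t\quad\text{for }t>0.\tag{10}$$
Applying Lemma 2(ii) to $\bar u-u^0$, we obtain a vector $\bar\theta$ with
$$\mathbb X\bar\theta=\bar u,\qquad|\bar\theta|_1\le a+C(\sigma+\Gamma)\sqrt{n/L}.\tag{11}$$

The main tool is an approximate subgradient of $H$ at $t\bar u$ with small Euclidean norm. Fix $t\in[n^{1/5},n]$ and put $D=n/t$ and $\kappa_i=DJ_i=1/(td_i)$. Thus $\kappa_i$ is the nominal number of successors of $i$ within the margin. Define
$$y_{ik}=\frac{1-k/\kappa_i}{\eta_i},\qquad\alpha_{ik}=\min\Big(1,\Big(\frac12+\frac{y_{ik}}{12}\Big)_+\Big)\quad\text{if }i,i+k\in\mathcal B,$$
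and let $\alpha_{ik}=0$ otherwise. Put
$$\omega_{ik}=\min(\alpha_{ik},1-\alpha_{ik}),\qquad\Omega=\sum_{i\in\mathcal K}\sum_k\omega_{ik}.$$
If $\omega_{ik}>0$, then $|y_{ik}|<6$ and $k\le2\kappa_i\le D$. For each $i$ this happens for at most $12\kappa_i\eta_i+1\le12D\eta+1$ values of $k$.

Finally, let
$$R(z)=\sum_{i,k}\big[(1-z_{i,k})_+-\alpha_{ik}(1-z_{i,k})\big],\qquad F_i=\sum_k(\alpha_{i-k,k}-\alpha_{ik}).$$
These definitions give
$$H(z)=\sum_{i,k}\alpha_{ik}-F^Tz+R(z),\qquad R(z)\ge\sum_{i,k}\omega_{ik}|1-z_{i,k}|.\tag{12}$$

**Lemma 7.** *For every $t\in[n^{1/5},n]$,*
$$|F|_2\le CD^2n^{-1/4},\qquad R(t\bar u)\le C\eta\,\Omega+CnD\eta^2.$$

*Proof.* By (3) we have $\sqrt{\log n}/t=o(\eta)$. Hence (7) implies
$$J_l=(1+o(\eta))J_i\qquad\text{whenever }|l-i|\le3\kappa_i.\tag{13}$$

*The vector $F$.* We have $F_i=0$ outside $\mathcal B$, and by (13) only $k\le3\kappa_i$ contribute to $F_i$. Suppose that $i\pm k\in\mathcal B$ for all such $k$. The number $y_{ik}$ is the value at $J=J_i$ of the increasing function
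$$J\mapsto\big(J^{3/4}-(k/D)J^{-1/4}\big)/\eta,$$
whose derivative between $J_{i-k}$ and $J_i$ is at most $CJ_i^{-1/4}/\eta$. By (7), $|\alpha_{i-k,k}-\alpha_{ik}|\le CD\sqrt{\log n}/(n\eta)$, so $|F_i|\le CD^2\sqrt{\log n}/(n\eta)$.

Any other $i\in\mathcal B$ has $J_i\le2\eta$ and lies within $6D\eta$ of the complement of $\mathcal B$. There are at most $12D\eta$ such indices, and each has $|F_i|\le6D\eta$. Altogether,
$$|F|_2\le\frac{CD^2\sqrt{\log n}}{\sqrt n\,\eta}+C(D\eta)^{3/2}\le CD^2n^{-1/4}.$$

*The remainder.* Let $z=t\bar u$. By (8) and (13), for $k\le2\kappa_i+1$ we have $z_{i,k}\ge(k/\kappa_i)(1-3\eta_i/2)$. If moreover $i,i+k\in\mathcal B$, then $z_{i,k}\le(k/\kappa_i)(1+3\eta_i/2)$. Since $z$ is increasing, all terms of $R(z)$ with $k>2\kappa_i$ vanish.

Consider pairs with $k\le2\kappa_i$ and an endpoint outside $\mathcal B$. They have $J_i\le2\eta$, so by (7) there are at most $CnD\eta^2$ of them. Each contributes at most one.

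For the remaining pairs, $|1-z_{i,k}-\eta_iy_{ik}|\le3\eta_i$. If $|y_{ik}|\ge3$, then $1-z_{i,k}$ is zero or has the sign of $y_{ik}$, and the term equals $\omega_{ik}|1-z_{i,k}|\le9\omega_{ik}\eta_i$. If $|y_{ik}|<3$, then $\omega_{ik}\ge1/4$ and the term is at most $6\eta_i$. Therefore
$$R(t\bar u)\le24\sum_{i,k}\omega_{ik}\eta_i+CnD\eta^2.$$

The core contributes at most $C\eta\Omega$ to this sum. On each side of $\mathcal B\setminus\mathcal K$ the sequence $J_i$ is monotone, with steps at least $2/n$. If $\omega_{ik}>0$, then $J_i$ is within a factor two of $k/D$ and $|J_i-k/D|\le C\eta(k/D)^{1/4}$. For fixed $k$ this leaves at most $Cn\eta(k/D)^{1/4}$ indices outside the core, each with $\eta_i\le C\eta(k/D)^{-3/4}$. Their total contribution is at most $Cn\eta^2\sum_{k\le D}(k/D)^{-1/2}\le CnD\eta^2$. ∎

**Proof of Theorem 1(a).** Let $\hat\theta=t\theta_0+w$ minimize (1) for some $\lambda>0$. We show that, for a sufficiently small constant $\gamma\in(0,1)$, the inequality
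$$L(1+r^2+t^2\sigma^2)\le\gamma\,t\,\Gamma\tag{14}$$
is impossible. Lemma 1 then gives $Q(\hat\theta)\ge c\Gamma/L$. It also gives $Q(f^0)\le C\sigma\le C\mathcal E^*$, so $Q(\hat\theta)\le C\mathcal E(\hat\theta)$, and (a) follows.

Assume (14). Then $t\Gamma\ge1$, which means $D\eta\le1$. Moreover $r\le t\Gamma$ and $\sigma\le\Gamma$, and (5) gives
$$|v|_2^2\le C\gamma\,t/\eta\le Cn(t\Gamma)^2.\tag{15}$$
The constants below do not depend on $\beta$ or $\gamma$.

*Step 1: bounds on $t$ and $\mu$.* Since $\sqrt s\,\Gamma\le\eta^2$, relations (2), (3) and (11) give
$$|\hat\theta|_1\ge ta(1-2\eta^2),\qquad|\bar\theta|_1\le a(1+C\eta^2).$$
By (10), the vector $T\bar\theta$ has zero empirical risk, so $|\hat\theta|_1\le T|\bar\theta|_1$. Hence
$$D\varphi(0)\ge1-2\eta_*.$$
In particular $t\in[n^{1/5},n]$, and Lemma 7 applies. Comparing $\hat\theta$ with $t\bar\theta/2$ and using (10) again, we get $\mu\le CD^2/a$.

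*Step 2: many pairs lie near the kink of the loss.* We claim that
$$\Omega\ge cnD\eta.\tag{16}$$
If $D\varphi(0)\ge1$, there are at least $cD$ integers $k$ in $[D\varphi(0)/2,D\varphi(0)]$. For each of them choose $x_k$ with $I(x_k)=k/D$. Every $i$ with $|i/n-x_k|\le c\eta$ belongs to $\mathcal K$ and has $|y_{ik}|\le3$, so $\omega_{ik}\ge1/4$. If $1-2\eta_*\le D\varphi(0)<1$, the same conclusion holds for $k=1$ and $x_1=1/2$. This proves (16).

*Step 3: optimality makes $R(\hat z)$ small.* Lemma 4 and (15) give $|t\bar u-\hat z|_2\le Ct\sqrt n\,\Gamma$. Both $|F|_2$ and $\mu/\sqrt L$ are at most $CD^2/(a\sqrt L)$. By (6), (12) and (3),
$$R(\hat z)\le R(t\bar u)+\frac{CD^2t\sqrt n\,\Gamma}{a\sqrt L}=R(t\bar u)+CnD\eta^2.$$
Lemma 7 and (16) now give a constant $C_1$ such that
$$R(\hat z)\le C_1\eta\,\Omega.\tag{17}$$

*Step 4: irregular spacings make $R(\hat z)$ large.* Let $i\in\mathcal K$ and $\omega_{ik}>0$. Then $k\le D\le1/\eta$ and $ktd_i=1+O(\eta)$. By telescoping,
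$$\sum_{p=i}^{i+h-1}\hat z_{p,k}=t\sum_{l=0}^{k-1}(u_{i+h+l}-u_{i+l})+V_{ik},\qquad V_{ik}=\sum_{l=0}^{k-1}(v_{i+h+l}-v_{i+l}).$$
Lemma 3(i) and (7) give $u_{i+h+l}-u_{i+l}=(1+o(\eta))\,d_i\,(h+\sqrt hZ_{i+l})$. Therefore
$$\sum_{p=i}^{i+h-1}(\hat z_{p,k}-1)=(1+O(\eta))\frac{\sqrt h}{k}\sum_{l=0}^{k-1}Z_{i+l}+O(\eta h)+V_{ik}.$$
We have $\eta h\le2\beta\sqrt h$. If $\beta$ is small enough, Lemma 3(ii) yields
$$\sum_{p=i}^{i+h-1}|1-\hat z_{p,k}|\ge\frac{\sqrt h}2-|V_{ik}|\qquad\text{whenever }|Z_i|\ge1.\tag{18}$$

Divide $\mathcal K$ into segments of length between $\sqrt n$ and $3\sqrt n$. For $i$ in a segment, let $\omega'_{ik}$ be the minimum of $\omega_{pk}$ over all $p$ in that segment and among the $h$ indices following it. Since $J_p$ is unimodal and $y_{pk}$ increases with $J_p$, the sequence $p\mapsto\omega_{pk}$ has total variation at most $2$ on the range considered. Each index lies in at most two extended segments. Hence, by (16),
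$$\sum_{i\in\mathcal K}\sum_k(\omega_{ik}-\omega'_{ik})\le C\sqrt n\,D=o(\Omega).$$
The weights $\omega'_{ik}$ are constant on segments, so by Lemma 3(iii) those with $|Z_i|\ge1$ sum to at least $\Omega/5$. We multiply (18) by $\omega'_{ik}$ and sum over these $i$ and all $k$. Each pair $(p,k)$ occurs at most $h$ times, each time with weight at most $\omega_{pk}$. Thus (12) gives
$$hR(\hat z)\ge\frac{\sqrt h\,\Omega}{10}-\sum_{i\in\mathcal K}\sum_k\omega_{ik}|V_{ik}|.$$

For each $i$ at most $13$ of the weights $\omega_{ik}$ are positive, and for these
$$V_{ik}^2\le2D\sum_{0\le l<D}(v_{i+l}^2+v_{i+h+l}^2).$$
The Cauchy–Schwarz inequality, (15) and (16) give
$$\sum_{i\in\mathcal K}\sum_k\omega_{ik}|V_{ik}|\le C\sqrt\Omega\,D|v|_2\le C\sqrt{\gamma\,\Omega\,nD/\eta}\le\frac{C\sqrt\gamma\,\Omega}{\eta}\le\frac{C\sqrt\gamma}{\beta}\sqrt h\,\Omega .$$
For $\gamma\le c\beta^2$ we conclude that
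$$R(\hat z)\ge\frac{\Omega}{20\sqrt h}\ge\frac{\eta\,\Omega}{40\beta}.$$
Choosing first $\beta<1/(40C_1)$ small enough for (18), and then $\gamma$, we contradict (17). None of the events used depends on $\lambda$. ∎

**Proof of Theorem 1(b) and (c).** Put $t_0=1/(\sigma+\Gamma)$ in case (b) and $t_0=1/(\sigma+1/n)$ in case (c), so that $\lambda=1/(at_0^2)$. By Lemma 1 it suffices to prove $Q(\hat\theta)\le C/t_0$. The same lemma and Markov's inequality give $Q_n(t_0\theta_0)\le C/t_0$ with high probability. Comparison with $t_0\theta_0$ then yields
$$H(\hat z)\le Cn^2/t_0,\qquad|\hat\theta|_1\le Cat_0.\tag{19}$$

Suppose first that $t_0\le n^{1/5}\log n$. As in Rejchel (2015, proof of Theorem 2), we write $Q_n$ as an average over splittings into disjoint pairs and apply symmetrization and contraction. Together with the Gaussian maximal inequality, this gives
$$\mathbf E\sup_{|\theta|_1\le M}|Q_n(\theta)-Q(\theta)|\le CM\sqrt{\log m/n}.$$
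For $M=Cat_0$ the right-hand side is $o(1/t_0)$ by Assumption 2, and the claim follows from (19).

From now on let $t_0>n^{1/5}\log n$. By Lemma 1 it is enough to show that $ct_0\le t\le Ct_0$ and $r\le C$.

*Step 1: a preliminary bound on $r$.* From (2) and (19),
$$|t|a+|w|_1\le Cat_0+2\sqrt s\,r.\tag{20}$$
Suppose that $r>0$ and $w/r\in W$, and put $k_0=\lceil n/t_0\rceil$. For $k\le k_0$, Lemmas 2(i) and 3(i) give
$$\sum_{i\in P_k}|u^0_{i+k}-u^0_i|\le5k+2\sigma n\le Cn/t_0.$$
Lemma 5 therefore implies $H(\hat z)\ge k_0n\,(r/10-C|t|/t_0)$. By (19) and (20), $r\le C+C\sqrt s\,r/t_0$, and so $r\le C$. If $w/r\notin W$, then $r\le C\sqrt{L/n}\,|w|_1$. In all cases
$$r\le C+C\sqrt{L/n}\;|w|_1.\tag{21}$$
Combining (20) and (21) gives $r\le C+Cn^{-5/12}t_0$. In particular, $\sqrt{sL}\,r=o(t_0)$ and $|t|\le Ct_0$.

*Step 2: a lower bound on $t$.* By (5), $|v|_2=o(\sqrt n\,t_0)$. Hence there are indices $i_1<\dots<i_N$ in $\mathcal K$, with $N\ge n/2$, at which $|v_i|=o(t_0)$. For $l<l'$ we have
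$$\hat z_{i_{l'}}-\hat z_{i_l}\le\Delta:=5t_++o(t_0).$$
If $k\le n/(4+4\Delta)$, telescoping gives
$$\sum_{l=1}^{N-k}(1-\hat z_{i_{l+k}}+\hat z_{i_l})\ge N-k(1+\Delta)\ge n/4.$$
Thus $H(\hat z)\ge\frac n4\lfloor n/(4+4\Delta)\rfloor$. Since $t_0\le n$, inequality (19) forces $1+\Delta\ge ct_0$, and so $t\ge ct_0$.

In case (c) we have $|w|_1\le\sqrt{2s}\,r$. Then (21) gives $r\le C$, which proves (c).

*Step 3: the final bound on $r$ in case (b).* Now $t\in[n^{1/5},n]$, $D\eta\ge c$ and $\mu\ge cD^2/a$. Since $\Omega\le n(12D\eta+1)$, Lemma 7 and (3) give
$$R(t\bar u)/\mu\le Cat\eta^2\le C\sqrt{n/L},\qquad|F|_2/\mu\le Can^{-1/4}.$$
We compare $\hat\theta$ with $t\bar\theta$. By (12) and $R(\hat z)\ge0$,
$$\mu\big(|\hat\theta|_1-t|\bar\theta|_1\big)\le H(t\bar u)-H(\hat z)\le R(t\bar u)+|F|_2\,|t\bar u-\hat z|_2 .$$
By (5) and Lemma 4, $|t\bar u-\hat z|_2\le C\sqrt n(1+\sqrt L\,r)$. By (11), $t|\bar\theta|_1\le ta+C\sqrt{n/L}$. Using (2), we obtain
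$$|w|_1\le2\sqrt s\,r+C\sqrt{n/L}+Can^{1/4}(1+\sqrt L\,r).$$
Since $aL\le sL\le n^{1/6}$, this says that $\sqrt{L/n}\,|w|_1\le C+o(1)\,r$. Inequality (21) now gives $r\le C$. ∎

**Proof of Theorem 2.** Suppose that a minimizer of (1) satisfies
$$Q(\hat\theta)\le\inf_\theta Q(\theta)+\gamma\sigma/L$$
for some $\gamma\in(0,1)$. By Lemma 1, $r\le A$ and $t\in[1/(A\sigma),A/\sigma]$ for an absolute constant $A$. From (4) and (9) we get $Q(\hat\theta)-Q(t\theta_0)\ge c\sigma r^2$. Hence $r^2\le C\gamma/L$, and Lemma 2 gives $|\mathbb Xw|_2\le C\sqrt{\gamma n}$. By Lemma 6,
$$H(\hat z)\ge H(t'u)+(c-C\sqrt\gamma)\,n^2\sigma.$$

On the other hand, (2) gives $|\hat\theta|_1\ge3ta/4$. Comparing $\hat\theta$ with $t\theta_0/2$ and using Lemma 6, we find $\mu\le Cn^2\sigma^2/a$. By (5) and Lemma 2(i), $|\hat z-t'u|_2\le C\sqrt n$. Thus (6) yields
$$H(\hat z)\le H(t'u)+\frac{Cn^2\sigma^2}{a}\sqrt{\frac nL}=H(t'u)+Cc_0\,n^2\sigma.$$
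The constants do not depend on $c_0$ or $\gamma$, so the two bounds are incompatible when both are small. Since $\sigma/L=c_0a/\sqrt{nL}$, the theorem follows. ∎

## References

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Chinot, G., Kuchelmeister, F., Löffler, M., and van de Geer, S. (2021). AdaBoost and robust one-bit compressed sensing. arXiv:2105.02083.

Clémençon, S., Lugosi, G., and Vayatis, N. (2008). Ranking and empirical minimization of $U$-statistics. *Ann. Statist.*, 36:844–874.

Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, New York.

Kingman, J. F. C. (1964). A martingale inequality in the theory of queues. *Proc. Cambridge Philos. Soc.*, 60:359–361.

Kuchelmeister, F. and van de Geer, S. (2023). Finite sample rates for logistic regression with small noise or few samples. arXiv:2305.15991.

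Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Lindley, D. V. (1952). The theory of queues with a single server. *Proc. Cambridge Philos. Soc.*, 48:277–289.

Rejchel, W. (2015). Oracle inequalities for ranking and $U$-processes with Lasso penalty. arXiv:1512.05698.

Stojanovic, S., Donhauser, K., and Yang, F. (2022). Tight bounds for maximum $\ell_1$-margin classifiers. arXiv:2212.03783.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B*, 58:267–288.

Wojtaszczyk, P. (2010). Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.*, 10:1–13.

Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable $M$-estimators. *Electron. J. Statist.*, 11:752–799.
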